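# The Smallest Duality Gap of a Predefined Tone Plan for Spectrum Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $K$ users share a frequency band which must be divided into $N$ tones before their channels and power budgets are known. Luo and Zhang bounded the duality gap of the resulting spectrum management problem by $O(1/\sqrt N)$ for tones of equal width, and the Shapley–Folkman lemma improves this to $O(1/N)$. In this paper, we determine how much further the gap can be reduced by the choice of the tones. For Lipschitz continuous rates and utilities and for FDMA strategies, the smallest worst-case gap of a partition into $N$ intervals with at most $r$ distinct widths is
$$\Theta\big((K/N)^{2-2^{1-r}}\big),$$
with constants independent of $K$, $N$ and $r$. Thus two widths give the exponent $3/2$, about $\log_2\log_2(N/K)$ widths give the exponent $2$, and no partition does better. For frequency flat channels the order is instead $(K/N)^r$ for fixed $r$, and it is exponentially small in $N/K$ when $r$ is unrestricted. Without the FDMA restriction, the same lower bounds hold and the upper bounds grow by a factor $O(K^2)$. When the rates also have Lipschitz frequency derivatives, the frequency selective bounds apply as well to the utility lost relative to the continuous problem.

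**Keywords:** Spectrum management, duality gap, nonuniform discretization, lower bounds, Shapley–Folkman lemma

## I. Introduction

Users of a multicarrier system control their mutual interference by choosing how much power to place on each tone. The best joint choice solves a nonconvex problem, known as the dynamic spectrum management (DSM) problem, and the usual tool for it is Lagrangian relaxation. The relaxation is exact if spectra may vary freely with frequency. It is inexact on finitely many tones, because its solution may ask for a fraction of a tone. The size of this error depends on how the band was divided, and the division is normally fixed before the channels are measured. We ask how small the error can be made by a good division.

### Existing work

The zero duality gap of the continuous DSM problem was observed by Yu and Lui [14] and derived from Lyapunov's convexity theorem by Luo and Zhang [6]. In [7], Luo and Zhang studied $N$ tones of equal width. They obtained a gap of $O(1/\sqrt N)$ for Lipschitz channels and of $O(1/N)$ for flat channels, and asked whether frequency selectivity really slows the convergence. They also gave an approximation scheme for frequency division multiple access (FDMA) strategies. That scheme subdivides the tones after the dual problem has been solved, which, as they point out, a system with predefined tones may not allow.

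For equal widths, the Shapley–Folkman lemma gives a gap of $O(1/N)$ whether or not the channel is flat. This method goes back to Aubin and Ekeland [1]. It was sharpened by Udell and Boyd [12], who also gave a tight example for general separable problems, and by Bi and Tang [4], who applied it to a sum-rate DSM model. To our knowledge, $O(1/N)$ is the best published worst-case rate for the DSM problem.

Pieces of unequal size have been studied elsewhere. Bestehorn et al. [3] use nonuniform grids to round relaxed controls, but compute the grid from the relaxed solution. The $k$-payment problem of Patt-Shamir, Tsiounis and Frankel [8] asks for a small set of coins that can meet any $k$ later demands. It is closely related to our flat case, but coins have no location, whereas a tone can stand in for a distant tone only at a cost. We know of no earlier bounds on the duality gap of the best predefined partition.

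### Summary of contributions

We call a partition of the band into intervals a *tone plan*. All results assume a spectral mask, Lipschitz rates, and a concave, nondecreasing, Lipschitz utility. The Lipschitz constant is treated as fixed in this summary.

1) Every plan with $N\ge K$ tones and $r$ widths has worst-case duality gap $\Omega((K/N)^{2-2^{1-r}})$, with or without the FDMA restriction. For each $K$, a single analytic channel with the sum-rate utility serves against all plans. Only the power budgets vary.

2) An explicit plan attains this bound for FDMA strategies, and attains it within a factor $O(K^2)$ for general strategies. For fixed $K$ and $r=1,2,3,\dots$, the optimal rates are therefore $N^{-1},N^{-3/2},N^{-7/4},\dots$, and the rate is $N^{-2}$ if $r$ is unrestricted.

3) For flat channels and fixed $K$, the corresponding rates are $N^{-1},N^{-2},N^{-3},\dots$, and $e^{-\Theta(N)}$ if $r$ is unrestricted.

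4) If the rates have Lipschitz frequency derivatives, the bounds in 1) and 2) also hold for the utility lost relative to the continuous problem. For fixed $K$, the worst-case order $N^{-2}$ of this loss cannot be improved even by choosing the tones after seeing the instance.

### Discussions

These results add to the answer to the question in [7]. Frequency selectivity does not affect the worst-case rate when all tones are equal, but it does as soon as two widths are allowed.

The exponent $3/2$ has a simple explanation. Suppose that wide and narrow tones alternate, with widths of order $1/N$ and $1/(qN)$. A fraction of a wide tone can be imitated by about $q$ narrow tones, leaving an error of $1/(qN)$. These narrow tones lie up to $q/N$ away, so on a selective channel the substitution costs $q/N^2$. The two errors balance at $q=\sqrt N$. The lower bound must exclude every other device, such as clustering the narrow tones or exploiting small differences between incommensurable widths.

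## II. Primal and Dual Formulations

There are $K\ge2$ users, the band is $[0,1]$, and the spectral mask is normalized to $1$. If the power vector at frequency $f$ is $s\in[0,1]^K$, user $k$ obtains the rate
$$R_k(s,f)=\log\Big(1+\frac{s_k}{\sigma_k(f)+\sum_{j\ne k}\alpha_{kj}(f)s_j}\Big).$$
Here $\sigma_k>0$ is the noise level, $\alpha_{kj}\ge0$ are the crosstalk coefficients, and the logarithm is natural. The set $\mathcal S$ of admissible power vectors is $[0,1]^K$ in the *general* formulation. In the *FDMA* formulation it is $\{t\mathbf e_k:0\le t\le1,\ 1\le k\le K\}$, where $\mathbf e_k$ is the $k$th unit vector.

An *instance* consists of a channel, a vector $P>0$ of power budgets, and a concave nondecreasing utility $H:\mathbb R_+^K\to\mathbb R$. The continuous problem has the value
$$P_c^*=\sup\Big\{H\Big(\int_0^1R(s(f),f)\,df\Big):\ s:[0,1]\to\mathcal S\text{ measurable},\ \int_0^1s(f)\,df\le P\Big\}.$$

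Fix $L\ge4$. For $\kappa\in\{0,1\}$, let $\mathcal C_\kappa$ be the class of instances satisfying
$$|H(u)-H(u')|\le\|u-u'\|_1,\qquad |R_k(s,f)-R_k(s',f')|\le L\big(\|s-s'\|_1+\kappa|f-f'|\big).\tag{1}$$
Thus $\mathcal C_1$ allows frequency selective channels and $\mathcal C_0$ consists of flat ones. The utilities $\sum_ku_k$, $\min_ku_k$ and $(\sum_ku_k^{-1})^{-1}$ satisfy (1). The geometric mean is not Lipschitz and is not covered. Since $R_k$ vanishes when $s_k=0$, condition (1) implies $0\le R_k\le L$.

A tone plan $T$ partitions $[0,1]$ into intervals $I_n$ with widths $w_n>0$ and midpoints $f_n$. Each interval contains its left endpoint, and the last one also contains $1$. Let $R^n(s)$ be the average of $R(s,f)$ over $f\in I_n$. Requiring the spectra to be constant on each tone gives
$$P_T^*=\max\Big\{H\Big(\sum_nw_nR^n(s^n)\Big):\ s^n\in\mathcal S,\ \sum_nw_ns^n\le P\Big\}.$$
With $H^*(\lambda)=\sup_{u\ge0}(H(u)-\lambda^{\mathrm T}u)$, the Lagrangian dual has the value
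$$D_T^*=\inf_{\lambda,\mu\ge0}\Big\{H^*(\lambda)+\mu^{\mathrm T}P+\sum_nw_n\max_{s\in\mathcal S}\big(\lambda^{\mathrm T}R^n(s)-\mu^{\mathrm T}s\big)\Big\}.\tag{2}$$
We use averages so that $P_T^*$ is a utility actually achieved on the channel. Theorems 1 and 2 below, and their proofs, are unchanged if one uses the samples $R^n(s)=R(s,f_n)$ instead.

A *time-shared allocation* gives each tone a finitely supported probability measure $\pi_n$ on $\mathcal S$. Its rates and powers are
$$(u,p)=\sum_nw_n\int(R^n(s),s)\,d\pi_n(s)\in\mathbb R^{2K},$$
and it is feasible if $p\le P$. A tone is *pure* if $\pi_n$ is a point mass. The following description of the dual is standard.

**Lemma 1** *$D_T^*$ is the maximum of $H(u)$ over feasible time-shared allocations.*

*Proof.* The pairs $(u,p)$ form a compact convex set $W$. The expression in braces in (2) equals
$$\max_{(u,p)\in W}\big[H^*(\lambda)+\lambda^{\mathrm T}u+\mu^{\mathrm T}(P-p)\big].$$
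By the minimax theorem, the infimum and the maximum can be exchanged. The infimum over $\mu$ enforces $p\le P$. The infimum over $\lambda\ge0$ gives $H(u)$, because $H$ is continuous, concave and nondecreasing. ∎

## III. Duality Analysis

Let $\mathcal T(N,r)$ be the set of plans with at most $N$ tones and at most $r$ distinct widths. We allow $r=\infty$, and then read $2^{1-r}$ as $0$. The best guarantee that a predefined plan can offer in the general formulation is
$$G_\kappa(K,N,r)=\inf_{T\in\mathcal T(N,r)}\ \sup_{\mathcal C_\kappa}\ (D_T^*-P_T^*).$$
We write $G_\kappa^{\rm fdma}$ for the same quantity in the FDMA formulation.

**Theorem 1 (Selective channels)** *There are absolute constants $c,C>0$ such that, for all $2\le K\le N$ and $1\le r\le\infty$,*
$$c\Big(\frac KN\Big)^{2-2^{1-r}}\le G_1^{\rm fdma}(K,N,r)\le CL\Big(\frac KN\Big)^{2-2^{1-r}}.$$
*The same bounds hold for $G_1$, with the upper bound multiplied by $2K^2$.*

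In particular, for fixed $L$ and $N/K\to\infty$, a worst-case FDMA gap of $O((K/N)^2)$ is attainable if and only if $r\ge\log_2\log_2(N/K)-O(1)$.

**Theorem 2 (Flat channels)** *For all $2\le K\le N$ and all finite $r\ge1$,*
$$\frac1{170}\Big(\frac K{11N}\Big)^r\le G_0^{\rm fdma}(K,N,r)\le2L\Big(\frac{4rK}N\Big)^r.$$
*With no restriction on the widths,*
$$\frac1{36}\,6^{-3N/K}\le G_0^{\rm fdma}(K,N,\infty)\le4L\,2^{-N/(4K)}.$$
*The same bounds hold for $G_0$, with the upper bounds multiplied by $2K^2$.*

### A. The test channel

All of these lower bounds come from one family. Put $m=K-1$, $\theta=1/30$ and $g(f)=\theta(2-\kappa f)$. Let $g_1=2g$, let $g_k=g$ for $2\le k\le m$, and let $g_K=0$. Define
$$\sigma_k(f)=\frac1{2e^{g_k(f)}-1},\qquad\alpha_{kj}=4,\qquad H(u)=\sum_ku_k,\qquad P=(b_1,\dots,b_m,1),\tag{3}$$
where $b>0$ and $\sum_kb_k\le1$.

A user who transmits alone at full power obtains $\log2+g_k(f)$. When $\kappa=1$, it therefore pays to place user 1 at the low end of the band, user $K$ at the high end, and the others in between, giving each user $k\le m$ a total width of $b_k$. The next result shows that a plan must often fail to approximate this arrangement.

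**Proposition 1** *The instances (3) belong to $\mathcal C_\kappa$. Let $\kappa=1$, $2\le K\le N$ and $h=1/(128N)$. Draw $a$ uniformly from $[1/4,3/4]$, and then draw $b$ uniformly from the cube $Q_a=a\mathbf e_1+(0,h]^m$. For every $T\in\mathcal T(N,r)$ and in either formulation,*
$$\min\{D_T^*,P_c^*\}-P_T^*\ge c\,(K/N)^{2-2^{1-r}}$$
*with probability at least $1/4$, where $c>0$ is an absolute constant.*

This gives the lower bounds of Theorem 1. Since the distribution of the budgets does not depend on $T$, choosing the plan at random does not improve the order of the expected gap.

Proposition 1 is proved in Appendix A by a volume argument, applied once for each width. The upper bounds of Theorem 1 are proved in the next section, and Theorem 2 is proved in Appendix B.

## IV. A Tone Plan That Attains the Lower Bound

### A. Rounding a time-shared allocation

Consider a plan with widths $v_1>\dots>v_r$. We call it *graded with ranges* $\Delta_1,\dots,\Delta_{r-1}$ if the following hold for each $i<r$:

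- the ratio $q_i=v_i/v_{i+1}$ is an integer;
- every tone of width $v_i$ lies in an interval of length at most $\Delta_i$ that also contains $2Kq_i$ tones of width $v_{i+1}$.

**Proposition 2** *Let $T$ be graded, and put $\Gamma=v_r+\kappa\sum_{i<r}v_i\Delta_i$. For every instance in $\mathcal C_\kappa$, the gap $D_T^*-P_T^*$ is at most $4KL\Gamma$ in the FDMA formulation and at most $8K^3L\Gamma$ in the general formulation.*

We use the Shapley–Folkman lemma [11]: if $V_n\subset\mathbb R^d$ are finitely many sets, then every point of $\sum_n\operatorname{conv}V_n$ is a sum of points $z_n\in\operatorname{conv}V_n$ such that $z_n\in V_n$ for all but at most $d$ indices. The following procedure starts from an optimal time-shared allocation and passes the time-sharing down to narrower and narrower tones.

**Procedure 1**

For $i=1,\dots,r$, carry out these steps.

**Step 1** Apply the Shapley–Folkman lemma in $\mathbb R^{2K}$ to the tones of width $v_i$. This leaves $(u,p)$ unchanged and makes all but at most $2K$ of these tones pure.

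**Step 2** If $i<r$, treat the impure tones $n$ of width $v_i$ one at a time. Take the set $B$ of $2Kq_i$ tones of width $v_{i+1}$ that the definition of a graded plan supplies for $n$. Make $n$ pure by an exchange with $B$, as described below.

**Step 3** If $i=r$, switch off the impure tones.

*Proof of Proposition 2.* In Step 2, the set $B$ has total width $2Kv_i$, and (1) gives
$$|R_k^j(s)-R_k^n(s)|\le\kappa L\Delta_i\qquad\text{for all }j\in B,\ s\in\mathcal S\text{ and }k.\tag{4}$$

*The FDMA exchange.* Say that the vector $t\mathbf e_k$ belongs to user $k$, and that $0$ belongs to user 1. The measure $\sum_{j\in B}w_j\pi_j$ has mass $2Kv_i$, so it gives mass at least $v_i$ to the vectors of some user $k$. Choose measures $\nu_j\le w_j\pi_j$, supported on the vectors of this user, whose masses $|\nu_j|$ sum to $v_i$. Make the replacements
$$w_j\pi_j\ \longleftarrow\ w_j\pi_j-\nu_j+|\nu_j|\pi_n\quad(j\in B),\qquad w_n\pi_n\ \longleftarrow\ \sum_{j\in B}\nu_j.$$
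The powers are unchanged. A total mass $2v_i$ has moved between $n$ and $B$, and each FDMA vector has at most one nonzero rate. By (4), the vector $u$ changes by at most $2\kappa Lv_i\Delta_i$ in $\ell_1$ norm.

Only user $k$ is now present on tone $n$. Replace $\pi_n$ by the point mass at its mean. This preserves the power, and it does not decrease the rate because $t\mapsto R_k^n(t\mathbf e_k)$ is concave. The exchange therefore loses at most $2\kappa Lv_i\Delta_i$ in utility.

*The general exchange.* Let $\bar\pi$ be the width-weighted average of the measures on $B\cup\{n\}$. By Carathéodory's theorem, some probability measure $\pi'$ with at most $2K+1$ atoms gives the same mean to $(R^n(s),s)$ as $\bar\pi$ does. Its heaviest atom $\hat s$ has mass at least $1/(2K+1)$, so
$$\pi'=\frac1{2K+1}\delta_{\hat s}+\frac{2K}{2K+1}\pi''$$
for a probability measure $\pi''$. (This is the decomposition behind Schneider's bound on his nonconvexity index [10].) Put $\delta_{\hat s}$ on tone $n$ and $\pi''$ on every tone of $B$.

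The powers are unchanged. The rates would be unchanged too if all tones of $B$ had the rate function $R^n$. Applying (4) before and after the exchange, we see that each $u_k$ changes by at most $4K\kappa Lv_i\Delta_i$. The loss in utility is thus at most $4K^2\kappa Lv_i\Delta_i$.

*The total loss.* An exchange alters only tone $n$ and narrower tones. Hence all tones of width at least $v_i$ are pure after round $i$, even if the sets $B$ overlap. Each round has at most $2K$ exchanges. Step 3 switches off at most $2K$ tones, each at a cost of at most $Lv_r$ in the FDMA formulation and $KLv_r$ in general. No step increases a user's power, so the final allocation is pure and feasible. Adding the losses and using Lemma 1 gives the stated bounds. ∎

### B. Construction of the plan

*Proof of the upper bounds in Theorem 1.* By Proposition 2, it suffices to find a graded plan in $\mathcal T(N,r)$ with $K\Gamma=O((K/N)^{2-2^{1-r}})$, where the constant is absolute.

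Let $M=\lfloor N/2\rfloor$ and $Y=M/K$, so that $Y\ge N/(3K)$. If $Y<2^{16}$, use $N$ equal tones. Then $K\Gamma=K/N\le3\cdot2^{16}(K/N)^2$.

Otherwise, let $\bar r$ be the largest integer not exceeding $r$ for which $\xi=Y^{2^{1-\bar r}}$ is at least $4$. Either $\bar r=r$ or $\xi<16$. Hence $\beta=\lceil\xi\rceil$ satisfies
$$\beta\le32\,Y^{2^{1-r}},\qquad\beta\le\xi^{5/4},\qquad\beta^{2^{\bar r-1}}\ge Y.\tag{5}$$
Build the band from $M$ consecutive cells. For $1\le i\le\bar r$, the $j$th cell contains one tone of width
$$v_i=\frac{v_1}{4^{i-1}\beta^{2^{i-1}-1}}$$
if $2^{i-1}$ divides $j$, and no such tone otherwise. Choose $v_1$ so that the widths sum to $1$. There are fewer than $2M\le N$ tones. Also $v_1\le1/M$, and each cell has length at most $4v_1/3\le2/M$. The ratios are $q_i=4\beta^{2^{i-1}}$. (Similar doubly exponential sequences occur in the design of batched experiments [9].)

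Any $2^{i+1}Kq_i$ consecutive cells contain $2Kq_i$ tones of width $v_{i+1}$. That many cells are available. Indeed, $2^{\bar r-1}\le\log_4Y$, so for $i<\bar r$ we obtain from (5) and $Y\ge2^{16}$ that
$$2^{i+1}Kq_i\le8K(\log_4Y)\,Y^{5/8}\le KY=M.$$
The plan is therefore graded with $\Delta_i=2^{i+2}Kq_i/M$. Since $v_iq_i=4^{2-i}\beta v_1$, we have
$$v_i\Delta_i\le2^{6-i}\frac{K\beta}{M^2},\qquad v_{\bar r}\le\frac\beta{MY}=\frac{K\beta}{M^2}.$$
Thus $K\Gamma\le65\beta/Y^2$, and the first inequality in (5) completes the proof. ∎

Every width in this plan is an integer multiple of the smallest one. The plan can therefore be realized as a fixed grouping of adjacent, equally spaced subcarriers.

### C. Approximation of the continuous problem

A small duality gap does not by itself show that the discretized problem is close to the continuous one. This follows under one more derivative. Let $\mathcal C_1'$ consist of the instances in $\mathcal C_1$ for which each function $R_k(s,\cdot)$ has an $L$-Lipschitz derivative.

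**Theorem 3** *Let $2\le K\le N$.*

*(a) The bounds of Theorem 1 hold in the respective formulations, with other absolute constants, for*
$$\inf_{T\in\mathcal T(N,r)}\ \sup_{\mathcal C_1'}\ (P_c^*-P_T^*).$$

*(b) There is an instance in $\mathcal C_1'$ on which, in either formulation, every plan with at most $N$ tones has $P_c^*-P_T^*\ge1/(216N^2)$.*

*Proof.* (a) The instances (3) belong to $\mathcal C_1'$, as verified in Appendix A. The lower bound thus follows from Proposition 1.

For the upper bound, put $L'=L$ in the FDMA formulation and $L'=KL$ in general. The plans constructed above have largest width $v_1\le3/N$, so it is enough to prove
$$P_c^*\le D_T^*+\tfrac38L'v_1^2.\tag{6}$$
We adapt the known second-order estimate for quadrature of convex-valued maps [2], [13].

First, the infimum in (2) may be restricted to $\lambda\in[0,1]^K$. To see this, let $\lambda_k'=\min\{\lambda_k,1\}$. By (1), setting $u_k=0$ whenever $\lambda_k>1$ does not decrease $H(u)-\lambda'^{\mathrm T}u$. Hence $H^*(\lambda')\le H^*(\lambda)$. The other terms in (2) do not increase either, since $R\ge0$.

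Fix such a $\lambda$ and any $\mu\ge0$, and let $\phi(s,f)=\lambda^{\mathrm T}R(s,f)-\mu^{\mathrm T}s$. For each $s\in\mathcal S$, the function $\phi(s,f)+L'f^2/2$ is convex in $f$, with slopes in $[-L',2L']$. The same is true of its maximum $\chi(f)$ over $s$. Jensen's inequality, applied to a maximizer at $f_n$, gives the first inequality in
$$\int_{I_n}\max_s\phi\,df-\max_s\int_{I_n}\phi\,df\ \le\ \int_{I_n}\chi\,df-w_n\chi(f_n)\ \le\ \frac{w_n^2}8\,d_n.$$
Here $d_n$ is the increase of the slope of $\chi$ across the interior of $I_n$. The second inequality follows by integrating $\chi(f_n+t)+\chi(f_n-t)-2\chi(f_n)\le td_n$ over $0\le t\le w_n/2$.

Weak duality gives $P_c^*\le H^*(\lambda)+\mu^{\mathrm T}P+\int_0^1\max_s\phi\,df$. Since $\sum_nd_n\le3L'$, summing over $n$ and taking the infimum over $(\lambda,\mu)$ proves (6).

(b) Take $H(u)=u_1$, $\sigma_k(f)=1+f$, $\alpha_{kj}=1$ and $P_k=1/2$. This instance lies in $\mathcal C_1'$. It is feasible for user 1 to transmit alone with the spectrum $s^*(f)=1-f$. For $1\le y\le3$,
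$$\log y\le\log2+\frac{y-2}2-\frac{(y-2)^2}{18}.$$
Apply this with $y=1+f+s_1(f)$, where $s$ is any feasible allocation that is constant on each tone. Interference can only reduce $u_1$, and $\int s_1\le\int s^*$. Therefore
$$P_c^*-u_1\ge\frac1{18}\int_0^1(s_1-s^*)^2\,df\ge\frac1{18}\sum_n\frac{w_n^3}{12}\ge\frac1{216N^2}.\qquad∎$$

For fixed $L$ and small $\epsilon$, Theorem 3 determines how many predefined tones are needed so that every instance in $\mathcal C_1'$ has an FDMA solution within $\epsilon$ of the continuous FDMA optimum. The number is $\Theta(K/\epsilon)$ with equal widths, $\Theta(K/\epsilon^{2/3})$ with two widths, and $\Theta(K/\sqrt\epsilon)$ with unrestricted widths.

## V. Discussions

For a fixed number of users, the estimate $O(1/\sqrt N)$ of [7] can be improved to $O(1/N^2)$ by choosing the tones well in advance, and it can be improved no further in the worst case. On the smooth class $\mathcal C_1'$, the freedom to divide the band after solving the dual improves the worst-case loss by at most a factor depending on $K$ and $L$.

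The results have several limits. The constants have not been optimized and are large, so the theorems do not tell us at which practical values of $N$ unequal widths begin to pay. The test channel operates at the spectral mask, and smaller gaps may be possible on classes of instances where the mask is inactive. Procedure 1 starts from a solution of the relaxed problem and does not make that problem easier to solve. Finally, the dependence on $K$ is sharp only for FDMA strategies. In the general formulation a factor of order $K^2$ separates our bounds.

## Appendix A Proof of Proposition 1

We first check the regularity of (3). Since $0\le g_k\le2/15$, we have $3/4\le\sigma_k\le1$. It follows that
$$\Big|\frac{\partial R_k}{\partial s_k}\Big|\le\frac43,\qquad\Big|\frac{\partial R_k}{\partial\sigma_k}\Big|\le\frac1{\sigma_k(1+\sigma_k)}<1,\qquad\Big|\frac{\partial^2R_k}{\partial\sigma_k^2}\Big|<2,$$
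and so $|\partial R_k/\partial s_j|\le4$ for $j\ne k$. The identity $\sigma_k'=-g_k'\sigma_k(1+\sigma_k)$ gives $|\sigma_k'|\le2\kappa/15$ and $|\sigma_k''|\le6\kappa/225$. Hence the instance lies in both $\mathcal C_\kappa$ and $\mathcal C_1'$.

An *assignment* $x$ gives each tone $n$ to a user $x_n$. Its width vector $X\in\mathbb R^m$ has the entries $X_k=\sum_{n:x_n=k}w_n$ for $k\le m$. Put $t_1=b_1$ and $t_2=\sum_{k\le m}b_k$. The next lemma bounds the gap from below by a budget mismatch plus reduced costs. Such decompositions are familiar from the analysis of knapsack relaxations [5].

**Lemma 2** *For the instance (3), any plan $T$ and either formulation, there is an assignment $x$ such that*
$$\min\{D_T^*,P_c^*\}-P_T^*\ge\theta\|X-b\|_1+\frac{\theta\kappa}2\Bigg[\sum_{\substack{I_n\subset[0,t_1)\\x_n\ne1}}w_n(t_1-f_n)+\sum_{\substack{I_n\subset(t_2,1]\\x_n\ne K}}w_n(f_n-t_2)\Bigg].$$

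*Proof.* Let $s\in[0,1]^K$, let $s_k$ be a largest coordinate, and put $y=\sum_{j\ne k}s_j$. Then
$$R_k-\log\Big(1+\frac{s_k}{1+4y}\Big)=\int_{\sigma_k}^1\frac{s_k\,dt}{(t+4y)(t+4y+s_k)}\le\int_{\sigma_k}^1\frac{dt}{t(t+1)}=g_k.$$
Every other user suffers interference at least $4y$, so
$$\sum_{j\ne k}R_j\le\frac y{3/4+4y}\le\frac{4y}{3(1+4y)}.$$
Using $\log(1+z)\le\log2-(1-z)/2$, we obtain
$$\sum_jR_j(s,f)\le\log2+g_k(f)-\frac{3(1-s_k)+4y}{6(1+4y)}\le\log2+g_k(f)-5\theta(1-s_k).\tag{7}$$

Take an optimal solution $\{s^n\}$ for $P_T^*$, and let $x_n$ be the index of a largest coordinate of $s^n$. For $k\le m$, the power constraint gives
$$X_k-b_k\le\sum_{n:x_n=k}w_n(1-s_k^n).$$
Let $F_1$ be the union of the tones assigned to user 1, and let $F_2$ be the union of those assigned to users $1,\dots,m$. Let $\bar g$ be the step function equal to $g(f_n)$ on $I_n$. This is also the average of $g$ on $I_n$. By (7),
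$$P_T^*\le\log2+\sum_{j=1}^2\int_{F_j}\bar g-5\theta\sum_{k\le m}(X_k-b_k)_+.\tag{8}$$

Now give users $1,\dots,m$ consecutive intervals of lengths $b_1,\dots,b_m$, starting at $0$, and give the rest of the band to user $K$. Each user transmits alone at full power. Time-sharing every tone in proportion to its overlap with these intervals shows that
$$D_T^*\ge V:=\log2+\sum_{j=1}^2\int_0^{t_j}\bar g.$$
Using the intervals themselves shows that $P_c^*\ge V$, because $g$ is nonincreasing and hence $\int_0^tg\ge\int_0^t\bar g$ for all $t$.

Put $\gamma_j=\bar g(t_j)\in[\theta,2\theta]$. Since $\bar g$ is nonincreasing,
$$\int_0^{t_j}\bar g-\int_{F_j}\bar g=\gamma_j(t_j-|F_j|)+\int_{F_j\triangle[0,t_j]}|\bar g-\gamma_j|.$$
Let $\mu_1=\gamma_1+\gamma_2$, and let $\mu_k=\gamma_2$ for $2\le k\le m$. Subtracting (8) from $V$ yields
$$V-P_T^*\ge\sum_{k\le m}\big[\mu_k(b_k-X_k)+5\theta(X_k-b_k)_+\big]+\sum_{j=1}^2\int_{F_j\triangle[0,t_j]}|\bar g-\gamma_j|.$$
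Each bracket is at least $\theta|X_k-b_k|$, because $\theta\le\mu_k\le4\theta$.

Finally, suppose that $t_j\in I_{n'}$ and $n\ne n'$. Then $|t_j-f_{n'}|\le w_{n'}/2\le|f_n-f_{n'}|$. On $I_n$ we therefore have
$$|\bar g-\gamma_j|=\theta\kappa|f_n-f_{n'}|\ge\theta\kappa|f_n-t_j|/2.$$
The tones in the two sums of the lemma lie in $[0,t_1]\setminus F_1$ and $F_2\setminus[0,t_2]$ respectively, which completes the proof. ∎

We also need two elementary estimates, valid in any dimension $d\ge1$ and for any $t\ge0$:
$$\operatorname{vol}\{z\in\mathbb R^d:\|z\|_1\le dt\}\le(2et)^d,\qquad\#\{z\in\mathbb Z^d:\|z\|_1\le dt\}\le\big(e(1+2t)\big)^d.\tag{9}$$
The first holds because the volume equals $(2dt)^d/d!$. The second follows from it, since the unit cubes centered at the lattice points lie in the ball of radius $d(t+1/2)$.

Now let $\kappa=1$. The claimed bound is stronger for smaller $r$, so we may assume that $T$ has exactly $r$ widths $v_1>\dots>v_r$. Note that $v_1\ge1/N>h$.

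**Step 1: Locations where the tones are not crowded.** Call $a$ *regular* if, for every $j$, the $j$th closest midpoint is at distance at least $8jh$ from $a$. An irregular point is the center of an open interval that has length $16jh$ and contains at least $j$ midpoints, for some $j$.

The irregular points form an open set. Any compact subset of it is covered by finitely many such intervals, and in a minimal subcover no point lies in more than two of them. The irregular set therefore has measure at most $32hN=1/4$. So $a$ is regular with probability at least $1/2$. Fix a regular $a\in[1/4,3/4]$.

Put $\ell=mh$ and $J=(a-2\ell,a+2\ell)$. Call a tone *inner* if it is contained in $J$, *outer* if it is disjoint from $J$, and an *edge* tone otherwise. There are at most two edge tones. The inner tones have total width at most $4mh$. By regularity, their number is at most $2\ell/(8h)=m/4$.

The *default* user of a tone is user 1 if $f_n<a$, and user $K$ otherwise. An inner or outer tone is *moved* by $x$ if $x_n$ is not its default user. For $b\in Q_a$ we have $t_1,t_2\in(a,a+\ell]$. Every outer tone thus satisfies $|f_n-t_j|\ge|f_n-a|/2$, and Lemma 2 gives
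$$\min\{D_T^*,P_c^*\}-P_T^*\ge\frac\theta4\,\Phi(b),\qquad\Phi(b):=\min_x\Big\{\|X-b\|_1+\sum_{n\text{ outer, moved}}w_n|f_n-a|\Big\}.\tag{10}$$

Let $\epsilon>0$, and suppose that the set $\mathcal B=\{b\in Q_a:\Phi(b)\le\epsilon\}$ has volume at least $h^m/2$. We shall prove that
$$\epsilon\ge c_1\ell^{\,2-2^{1-r}}\tag{11}$$
for an absolute constant $c_1>0$. It follows that $\Phi$ exceeds half of the right side of (11) on at least half of $Q_a$. Since $\ell\ge K/(256N)$, this and (10) imply the proposition.

Write $\epsilon=E\ell^2$. For each $b\in\mathcal B$, choose a minimizing assignment in (10). Let $X^0$ be the width vector obtained from it by returning all moved tones to their default users. The vector $X^0$ depends only on the users of the edge tones, so it takes at most $K^2\le4^m$ values. Moving tone $n$ changes at most two coordinates of the width vector, each by $\pm w_n$.

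**Step 2: A bound that does not depend on $r$.** The moved inner tones affect at most $m/2$ coordinates. Choose a set $U$ of $m'=\lceil m/2\rceil$ coordinates that they do not affect. The moved outer tones have total width at most $\epsilon/(2\ell)$. Hence
$$\sum_{k\in U}|b_k-X_k^0|\le\epsilon+\frac\epsilon\ell\le2E\ell\le m'\cdot4Eh.$$
There are at most $2^m$ choices of $U$, so (9) gives
$$h^m/2\le4^m\,2^m\,h^{m-m'}(8eEh)^{m'}.$$
Thus $(8eE)^{m'}\ge16^{-m}\ge256^{-m'}$, that is,
$$E\ge\frac1{2048e}.\tag{12}$$

**Step 3: Narrow tones can shift only a small total width.** Fix $v>0$. List the moved outer tones of width at most $v$ in order of increasing $|f_n-a|$. Let their widths be $w_{(1)},w_{(2)},\dots$, with sum $\omega$. Regularity gives
$$\epsilon\ge\sum_j8jh\,w_{(j)}\ge\frac{8h}v\sum_jw_{(j)}\big(w_{(1)}+\dots+w_{(j)}\big)\ge\frac{4h\omega^2}v.$$
Hence $\omega\le\frac m2\sqrt{Ehv}$. The inner tones of width at most $v$ have total width at most $\min\{4mh,mv/4\}\le m\sqrt{hv}$.

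Define
$$A=(2+\sqrt E)^2h,\qquad\rho_i=\sqrt{Av_i}\quad(i\le r),\qquad\rho_{r+1}=0.$$
Group the moved tones by width. The two bounds just proved, with $v=v_i$, show that
$$X=X^0+\sum_{j=1}^rv_jz_j,\qquad z_j\in\mathbb Z^m,\qquad\sum_{j\ge i}v_j\|z_j\|_1\le m\rho_i\quad\text{for all }i.\tag{13}$$
In particular, $\|z_i\|_1\le m\rho_i/v_i=mA/\rho_i$.

**Step 4: One covering for each width.** Set
$$\Pi_1=1,\qquad\Pi_i=\prod_{j=2}^ie\Big(1+\frac{2A}{\rho_j}\Big)\quad(2\le i\le r).$$
By (9), there are at most $\Pi_i^m$ possible tuples $(z_2,\dots,z_i)$.

Fix $i$ with $2\le i\le r+1$. By (13), every $b\in\mathcal B$ is within $\ell_1$ distance $m\rho_i+\epsilon$ of a point $X^0+\sum_{j<i}v_jz_j$. Modulo the lattice $v_1\mathbb Z^m$, there are at most $4^m\Pi_{i-1}^m$ such points. Reduction modulo this lattice does not increase the volume of a ball. It preserves the volume of $\mathcal B$, because $Q_a$ has side $h<v_1$. Therefore
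$$h^m/2\le4^m\,\Pi_{i-1}^m\big(2e(\rho_i+\epsilon/m)\big)^m.$$
Taking $m$th roots gives
$$h\le16e\,\Pi_{i-1}(\rho_i+\epsilon/m),\qquad2\le i\le r+1.\tag{14}$$

**Step 5: The recursion.** Let $i^*\le r+1$ be the least $i\ge2$ with $\rho_i\le\epsilon/m$. Put $\Lambda=500A/h$, and note that $A/h\ge4$. For $2\le i<i^*$, inequality (14) gives $1/\rho_i\le32e\,\Pi_{i-1}/h$, and so
$$\frac{\Pi_i}{\Pi_{i-1}}\le e+64e^2\frac Ah\,\Pi_{i-1}\le\Lambda\Pi_{i-1}.$$
In other words, $\Lambda\Pi_i\le(\Lambda\Pi_{i-1})^2$. Starting from $\Pi_1=1$, we obtain
$$\Lambda\Pi_{i^*-1}\le\Lambda^{2^{i^*-2}}\le\Lambda^{2^{r-1}}.$$
On the other hand, (14) with $i=i^*$ gives
$$\Pi_{i^*-1}\ge\frac{mh}{32e\,\epsilon}=\frac1{32eE\ell}.$$
Since $\Lambda\ge32eE$, it follows that $\Lambda\Pi_{i^*-1}\ge1/\ell$. Consequently
$$500(2+\sqrt E)^2=\Lambda\ge\ell^{-2^{1-r}}.$$
By (12), the left side is at most an absolute constant times $E$. This proves (11), and with it Proposition 1. ∎

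## Appendix B Proof of Theorem 2

**Upper bounds.** The gap never exceeds $L$ in the FDMA formulation or $KL$ in general. This settles the bound for finite $r$ when $N<4Kr$, and the bound for $r=\infty$ when $N<4K$.

Suppose that $N\ge4Kr$, and let $q=\lfloor N/(2Kr)\rfloor$. Then $q\ge\max\{2,N/(4Kr)\}$. Take $2Kq$ tones of each of the widths $v_1q^{1-i}$, $1\le i\le r$, in any order, with $v_1$ chosen so that the widths sum to $1$. This plan belongs to $\mathcal T(N,r)$ and is graded with $\Delta_i=1$. Since $\kappa=0$, we have $\Gamma=v_r\le1/(2Kq^r)$.

Proposition 2 now bounds the FDMA gap by $2Lq^{-r}$, and the general gap by $2K^2$ times this amount. This proves the claim for finite $r$. For $r=\infty$, use $\lfloor N/(4K)\rfloor$ widths and the inequality $q\ge2$.

**Lower bounds.** Fix a plan, and suppose that its gap is at most $\theta\epsilon$ on every instance (3) with $\kappa=0$. By Lemma 2, for every $b>0$ with $\sum_kb_k\le1$, some assignment satisfies
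$$\|X-b\|_1\le\epsilon.\tag{15}$$

Suppose first that there are at most $r$ widths. The numbers of tones of a given width received by users $1,\dots,m$ can be chosen in at most
$$\binom{N+m}m\le\Big(\frac{2eN}m\Big)^m\le\Big(\frac{4eN}K\Big)^m$$
ways. So $X$ takes at most $(4eN/K)^{rm}$ values. By (15), the $\ell_1$ balls of radius $\epsilon$ around these values cover $(0,1/m]^m$. Estimate (9) gives
$$m^{-m}\le(4eN/K)^{rm}(2e\epsilon/m)^m.$$
Hence $\theta\epsilon\ge\frac1{60e}\big(\frac K{4eN}\big)^r$, which implies the first lower bound.

For unrestricted widths we use a tail argument of the kind used for the $k$-payment problem [8]. Relabel the tones so that $w_1\ge w_2\ge\cdots$, and extend this sequence by zeros. Put $\tau_n=\sum_{j\ge n}w_j$ and $d=\lceil K/2\rceil$, so that $d\le2K/3$. We claim that
$$\tau_{n+d}\ge\tau_n/6-\epsilon\qquad\text{for all }n.\tag{16}$$
We may assume that $\tau_n>0$. Let $t=\tau_n/(2K)$. If $w_n\le2t$, then $\tau_{n+d}\ge\tau_n-2dt\ge\tau_n/3$, and (16) holds.

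If $w_n>2t$, apply (15) with $b=(t,\dots,t)$. At least $K-d\ge K/3$ of the users $1,\dots,m$ receive no tone with index strictly between $n$ and $n+d$. For such a user $k$, let $X_k'$ be the total width it receives from tones of index at least $n+d$. Either $X_k=X_k'$, or the user holds a tone of index at most $n$ and then $X_k>2t$. In both cases $|X_k-t|\ge t-X_k'$. Summing over these users gives $\epsilon\ge Kt/3-\tau_{n+d}$, which is (16).

Apply (16) successively $j=\lceil N/d\rceil$ times, starting from $\tau_1=1$. Since $\tau_{1+jd}=0$, we obtain $0\ge6^{-j}-6\epsilon/5$. As $j\le3N/K$, it follows that $\theta\epsilon\ge6^{-3N/K}/36$. ∎
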